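# A SHORT PROOF OF CONSISTENT BANDWIDTH SELECTION FOR LARGE COVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

## 1. Estimation of the Bandwidth and the Covariance Matrix

This section describes the bandwidth estimator of Zhu et al. [2025] and states their main result in a stronger form. That result consists of a uniform error bound and the consistency of the estimator (their Theorems 2.1 and 2.2). Section 2 proves it from one algebraic identity and one moment bound for a mean of independent variables. The proof uses no truncation and quotes no concentration inequality. Their criterion for precision matrices rests on a different statistic and is not treated here.

### 1.1 The Ridge Ratio Criterion

Let $\mathbf X_i=(X_{i1},\dots,X_{ip})^\top$, $1\le i\le n$, be independent and identically distributed with covariance matrix $\Sigma=(\sigma_{ab})_{p\times p}$, where $n\ge4$. Put

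$$
h(k)=\frac1{p-k}\sum_{l=1}^{p-k}\sigma_{l,l+k}^2,\qquad 0\le k\le p-1 .
$$

The bandwidth $K$ is the largest $k$ with $h(k)>0$. The dimension, the bandwidth and the distribution may all depend on $n$.

Qiu and Chen [2012] estimated $\sigma_{ab}^2$ by

$$
\begin{aligned}
U_{ab}={}&\frac1{A_n^2}\sum_{i,j}^{*}X_{ia}X_{ib}X_{ja}X_{jb}
-\frac2{A_n^3}\sum_{i,j,u}^{*}X_{ia}X_{ib}X_{ja}X_{ub}\\
&+\frac1{A_n^4}\sum_{i,j,u,v}^{*}X_{ia}X_{jb}X_{ua}X_{vb},
\end{aligned}\tag{1.1}
$$

where $\sum^*$ runs over ordered tuples of distinct indices and $A_n^d=n!/(n-d)!$. Set

$$
\hat h(k)=\frac1{p-k}\sum_{l=1}^{p-k}U_{l,l+k}\quad(0\le k\le p-1),\qquad \hat h(p)=0 .
$$

For a ridge $c_n>0$ and a fixed threshold $\tau\in(0,1)$, Zhu et al. [2025] defined

$$
\hat s(k)=\frac{\hat h(k+1)+c_n}{\hat h(k)+c_n},\qquad
\hat K=\max\{0\le k\le p-1:\hat s(k)\le\tau\}.
$$

We omit any index whose denominator vanishes and take the maximum of the empty set to be $0$. The results below also hold if the search is restricted to a smaller range containing $K$.

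### 1.2 Consistency of the Estimated Bandwidth

Two assumptions are needed.

**Assumption 1.1.** $\log p=o(n)$ as $n\to\infty$.

**Assumption 1.2.** There is a constant $\kappa>0$ such that $E\exp(2X_{1a}^2/\kappa)\le2$ for $1\le a\le p$.

Throughout the paper,

$$
m=\lfloor n/4\rfloor,\qquad r=3\log(p\vee n),\qquad \delta_n=\kappa\sqrt{r/m}.
$$

Under Assumption 1.1, $r\le m$ for all large $n$. The first theorem bounds the error on every sub-diagonal.

**Theorem 1.1.** *Suppose that Assumption 1.2 holds and $r\le m$. With probability at least $1-4(p\vee n)^{-2}$,*

$$
|\hat h(k)-h(k)|\le e\left\{2\delta_n\sqrt{h(k)}+\delta_n^2\right\}\quad\text{for all }0\le k\le p-1. \tag{1.2}
$$

*On the same event,*

$$
\max_{0\le k\le p-1}|\hat h(k)-h(k)|\le 15e\,\kappa^2\sqrt{\frac{\log(p\vee n)}{n}}. \tag{1.3}
$$

The second theorem gives exact recovery of the bandwidth.

**Theorem 1.2.** *Under Assumptions 1.1 and 1.2, if*

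$$
\frac{\log(p\vee n)}{n\,c_n}\to0\qquad\text{and}\qquad\frac{c_n}{h(K)}\to0, \tag{1.4}
$$

*then $P(\hat K=K)\to1$.*

**Remark 1.1.** These theorems contain Theorems 2.1 and 2.2 of Zhu et al. [2025], which we take in the form proved in Sections S2.1 and S2.2 of their supplement. Those authors assume that $\log p=o(n^{1/5})$, that $\max_a\|X_{1a}\|_{\psi_2}<K_0$, that $\Sigma$ is positive definite, and that $\Sigma^{-1/2}\mathbf X_1$ is a sub-Gaussian vector. With $q_n=\sqrt{\{\log(p\vee n)\}^5/n}$, their conclusions are:

- $P(\max_k|\hat h(k)-h(k)|>Cq_n)\to0$ for some constant $C$;
- $P(\hat K=K)\to1$ whenever $c_n\to0$, $q_n/c_n\to0$ and $c_n/h(K)\to0$.

Their first assumption implies Assumption 1.1. With the convention $\|X\|_{\psi_2}=\sup_{q\ge1}q^{-1/2}(E|X|^q)^{1/q}$, their second gives $EX_{1a}^{2j}\le(2jK_0^2)^j\le j!\,(2eK_0^2)^j$. Summing the exponential series yields Assumption 1.2 with $\kappa=8eK_0^2$. Their other two assumptions are not needed.

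Both $\sqrt{\log(p\vee n)/n}$ and $\log(p\vee n)/n$ are at most $q_n$. Hence (1.3) gives their first conclusion, and their ridge conditions imply (1.4). The signal $h(K)$ now has to dominate only $\log(p\vee n)/n$ instead of $q_n$.

**Remark 1.2.** Zhu et al. [2025] treat the three sums in (1.1) separately. They bound the tail of a quartic kernel, truncate it over all pairs of observations, and apply Hoeffding's inequality for bounded U-statistics. The same steps are then needed for the sums of orders three and four.

Another route is through general inequalities for unbounded U-statistics. Bastian et al. [2024, Lemma B.18], building on Song et al. [2019], give a bound that yields the rate in (1.3) when $\log p=o(n^{1/5})$. Sharper bounds for degenerate kernels are in Giné et al. [2000]. That route leaves the work inside the quoted inequality. Here the three sums are kept together, and their combination is an average of products of two independent sample means. Only a sample mean then has to be estimated.

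The ingredients have earlier sources.

- Averaging over permutations is due to Hoeffding [1963, Section 5]. The closest version we know is that of Ritzwoller and Syrgkanis [2024, Lemma 2.3], who compare a U-statistic with a decoupled statistic built from independent blocks.
- Products of two half-sample estimators appear in Yata and Aoshima [2010] and Kim and Ramdas [2024].
- Writing statistics such as (1.1) through differences of observations is familiar from the estimation of $\operatorname{tr}(\Sigma^2)$; see Himeno and Yamada [2014].
- Lemma 2.2 below is the usual calculation behind Bernstein's inequality; see Vershynin [2010].
- The deduction of Theorem 1.2 from an error bound follows Zhu et al. [2025].

The contribution of this paper is to combine these into a direct proof of (1.2).

### 1.3 Banding with the Estimated Bandwidth

Let $S_n=(\sigma^*_{ab})=n^{-1}\sum_i(\mathbf X_i-\bar{\mathbf X})(\mathbf X_i-\bar{\mathbf X})^\top$. Bickel and Levina [2008] studied the banded matrix $B_k(S_n)=(\sigma^*_{ab}\,\mathrm I\{|a-b|\le k\})$. The same moment bound controls its error in the operator norm when $k=\hat K$.

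**Corollary 1.1.** *Under the conditions of Theorem 1.2,*

$$
\|B_{\hat K}(S_n)-\Sigma\|=O_p\left((K+1)\sqrt{\frac{\log(p\vee n)}n}\right).
$$

**Remark 1.3.** For $K\ge1$, Theorem S1.1 of Zhu et al. [2025] gives this rate for Gaussian data with an additional diverging factor $q_n^{-\gamma/2}$, $\gamma>0$.

## 2. Proof of main results

Write $\|Z\|_r=(E|Z|^r)^{1/r}$, which is a norm because $r\ge1$. Assumption 1.2 and $1+x\le e^x$ give $EX_{1a}^2\le\kappa/2$. In particular, $|\sigma_{ab}|\le\kappa$ and $h(k)\le\kappa^2$.

We begin with two lemmas. Fix coordinates $a$ and $b$, possibly equal, and abbreviate $x_i=X_{ia}$, $y_i=X_{ib}$ and $\sigma=\sigma_{ab}$. For $i\ne j$ let

$$
W_{ij}=\tfrac12(x_i-x_j)(y_i-y_j),\qquad\text{so that}\quad EW_{ij}=\sigma .
$$

For a permutation $\pi$ of $\{1,\dots,n\}$ let

$$
Y_\pi=\frac1m\sum_{t=1}^{m}W_{\pi(2t-1),\pi(2t)},\qquad
Y'_\pi=\frac1m\sum_{t=m+1}^{2m}W_{\pi(2t-1),\pi(2t)} .
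$$

No observation is used twice. Thus, for each fixed $\pi$, the variables $Y_\pi$ and $Y'_\pi$ are independent, and each is a mean of $m$ independent copies of $W_{12}$.

**Lemma 2.1.** *The statistic in (1.1) satisfies*

$$
U_{ab}=\frac1{n!}\sum_\pi Y_\pi Y'_\pi .
$$

*Proof.* For distinct $i,j,u,v$,

$$
4W_{ij}W_{uv}=(x_iy_i+x_jy_j-x_iy_j-x_jy_i)(x_uy_u+x_vy_v-x_uy_v-x_vy_u).
$$

Up to relabelling the indices, the expansion has four terms $x_iy_ix_jy_j$, eight terms $-x_iy_ix_jy_u$ and four terms $x_iy_jx_uy_v$. By (1.1), the average of $W_{ij}W_{uv}$ over all ordered quadruples of distinct indices is therefore $U_{ab}$.

Now $Y_\pi Y'_\pi$ is the mean of $m^2$ products of this form. As $\pi$ varies, the indices in each product run through all such quadruples equally often. So each product averages to $U_{ab}$. □

**Lemma 2.2.** *If Assumption 1.2 holds and $r\le m$, then for every $\pi$,*

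$$
\|Y_\pi-\sigma\|_r=\|Y'_\pi-\sigma\|_r\le2^{1/r}\delta_n .
$$

*Proof.* Dividing the data by $\sqrt\kappa$, we may take $\kappa=1$. Then $\delta_n\le1$ and $m\delta_n^2=r$. Since

$$
|W_{12}|\le\tfrac14\left(2x_1^2+2x_2^2+2y_1^2+2y_2^2\right),
$$

convexity of the exponential gives $Ee^{|W_{12}|}\le2$. For $|\lambda|\le1$, the exponential series then gives

$$
Ee^{\lambda W_{12}}\le1+\lambda\sigma+\lambda^2E\left(e^{|W_{12}|}-1\right)\le e^{\lambda\sigma+\lambda^2}.
$$

By independence, $Ee^{m\lambda(Y_\pi-\sigma)}\le e^{m\lambda^2}$. Put $Z=(Y_\pi-\sigma)/\delta_n$ and take $\lambda=\pm\delta_n$ to obtain $Ee^{\pm rZ}\le e^r$. Finally, $|Z|\le e^{|Z|-1}$, so

$$
E|Z|^r\le e^{-r}E\left(e^{rZ}+e^{-rZ}\right)\le2. \qquad\square
$$

### 2.1 The Proof of Theorem 1.1

*Proof.* We have

$$
Y_\pi Y'_\pi-\sigma^2=\sigma(Y_\pi-\sigma)+\sigma(Y'_\pi-\sigma)+(Y_\pi-\sigma)(Y'_\pi-\sigma).
$$

The two factors in the last term are independent, so Lemma 2.2 gives

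$$
\|Y_\pi Y'_\pi-\sigma^2\|_r\le4^{1/r}\left(2\delta_n|\sigma|+\delta_n^2\right).
$$

By Lemma 2.1, $\hat h(k)-h(k)$ is the average of $Y_\pi Y'_\pi-\sigma^2$ over all $\pi$ and all pairs $(a,b)=(l,l+k)$. The average of $|\sigma_{l,l+k}|$ over $l$ is at most $\sqrt{h(k)}$ by the Cauchy–Schwarz inequality. The triangle inequality therefore yields

$$
\|\hat h(k)-h(k)\|_r\le4^{1/r}\left\{2\delta_n\sqrt{h(k)}+\delta_n^2\right\}.
$$

By Markov's inequality for the $r$th moment, the bound in (1.2) fails for a given $k$ with probability at most $4e^{-r}$. It fails for some $k$ with probability at most $4pe^{-r}\le4(p\vee n)^{-2}$.

Since $\sqrt{h(k)}\le\kappa$ and $\delta_n\le\kappa$, the right side of (1.2) is at most $3e\kappa\delta_n$. Since $m\ge n/8$, we also have $\delta_n\le5\kappa\sqrt{\log(p\vee n)/n}$. This gives (1.3). □

### 2.2 The Proof of Theorem 1.2

*Proof.* Work on the event (1.2), whose probability tends to one. Condition (1.4) says that $\delta_n^2=o(c_n)$ and $c_n=o(h(K))$. As $h(k)=0$ for $k>K$,

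$$
\max_{K<k\le p}|\hat h(k)|\le e\delta_n^2=o(c_n),\qquad \hat h(K)=h(K)\{1+o(1)\},
$$

and both error terms have deterministic bounds. It follows that

$$
\hat s(K)=\frac{c_n}{h(K)}\{1+o(1)\}\to0,\qquad \hat s(k)\to1\ \text{ uniformly in }K<k\le p-1 .
$$

For all large $n$, therefore, $K$ is the last index with $\hat s(k)\le\tau$. That is, $\hat K=K$ on this event. □

### 2.3 The Proof of Corollary 1.1

*Proof.* The unbiased sample covariance satisfies

$$
\frac n{n-1}\sigma^*_{ab}=\frac1{A_n^2}\sum_{i,j}^*W_{ij}=\frac1{n!}\sum_\pi Y_\pi .
$$

By Lemma 2.2 and the triangle and Markov inequalities, it lies within $e\delta_n$ of $\sigma_{ab}$ except with probability at most $2e^{-r}$. Hence

$$
\max_{a,b}|\sigma^*_{ab}-\sigma_{ab}|\le e\delta_n+\kappa/n
$$

except with probability at most $2p^2e^{-r}\le2/(p\vee n)$.

If also $\hat K=K$, the symmetric matrix $B_{\hat K}(S_n)-\Sigma$ has at most $2K+1$ nonzero entries in each row. Its operator norm is at most its largest absolute row sum, and so at most $(2K+1)(e\delta_n+\kappa/n)$. The corollary now follows from Theorem 1.2. □
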